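# On the Equivalence of Region Graphs for Generalized Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized belief propagation (GBP) can return the same answers on very different region graphs. Welling explained some of these coincidences by three operations, "split", "merge" and "death", and later work has added further sufficient conditions. This paper proves a converse. We call a region graph "anchored" if each inner region is tied to a factor, as in the Bethe, plaquette and loop approximations. Two anchored region graphs have the same fixed points for all potentials if and only if they are related by the three operations, their inverses, and reassignment of factors. Here death must obey a connectivity condition, without which invariance is false. The proof gives a complete invariant that can be computed in polynomial time. It also shows that splitting regions into "prime" pieces minimizes the region-width among all equivalent nondegenerate region graphs. We prove versions of the converse for arbitrary region graphs with added factors, and for all Kikuchi approximations of fully connected models.

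## 1 INTRODUCTION

Generalized belief propagation [Yedidia et al., 2005] estimates the marginals of a graphical model by passing messages between clusters of variables. The clusters are arranged in a region graph (RG), which determines both the accuracy and the cost of the algorithm. Anyone who searches for a good RG needs to know which candidates really are different.

The basic result is due to [Welling, 2004]. Split, Merge and Death preserve the free energy, and a corollary asserts that they preserve the fixed points, provided the first and last RG have no copies and no vanishing counting numbers. The operations were extended to structured region graphs in [Welling et al., 2005] and applied to the choice of loops in [Gelfand and Welling, 2012]. Redundant links were studied in [Pakzad and Anantharam, 2005]. Invariance under deformation retractions of two-layer graphs was proved in [Sergeant-Perthuis and Boitel, 2025].

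These results can certify that two RGs agree, but a failure to find a reduction certifies nothing. We therefore ask: *if two region graphs have the same fixed points, must the operations lead from one to the other?* We prove the following, for any fixed state spaces, including binary ones.

- The answer is yes for anchored RGs, of any depth and with copies and vanishing counting numbers allowed. The counting numbers of their prime pieces classify them (Theorem 1). Every RG becomes anchored when factors are added on its inner regions, which gives a criterion for arbitrary RGs. Without some hypothesis the answer is no.
- The answer is yes for Kikuchi approximations whose clusters overlap in cliques, if we compare the fixed points near independence (Theorem 2).
- Splitting an anchored RG into primes gives the smallest region-width of any nondegenerate RG with the same fixed points (Theorem 3).

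The main tool is a formula for one leading Taylor coefficient of the free energy, which turns out to be a signed count of tree decompositions.

## 2 REGION GRAPHS AND THEIR CELLS

Fix variables $i\in\mathcal V$, each with finitely many and at least two states. Fix factors $a\in\mathcal A$ with nonempty scopes $N_a$ that cover $\mathcal V$. Only the potentials $\psi_a=e^{\theta_a}>0$ will vary. The *Markov graph* $M$ joins two variables if they share a factor.

A region $r$ consists of a nonempty set $V_r$ of variables and a set $A_r$ of factors with scopes inside $V_r$. An RG is a finite directed acyclic graph of regions in which every child is contained in its parents, both in variables and in factors. Identical regions, or *copies*, are allowed. Regions without parents are *outer* and the others are *inner*. We write $s\le r$ if $s$ is $r$ or a descendant of $r$, and we put ${\uparrow}s=\{r:r\ge s\}$. With $c(U)=\sum_{r\in U}c_r$, the counting numbers are defined by

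$$c({\uparrow}s)=1\quad\text{for all }s. \tag{1}$$

As usual, the regions containing any given variable or factor must form a connected set $U$ with $c(U)=1$.

Let $\theta_r=\sum_{a\in A_r}\theta_a$. Positive messages on the edges define beliefs

$$b_r(x_r)\propto e^{\theta_r(x_r)}\prod_{q\to s,\ s\le r,\ q\not\le r}m_{qs}(x_s). \tag{2}$$

GBP multiplies $m_{qs}$ by the ratio of the marginal of $b_q$ to $b_s$. By a *fixed point* we therefore mean beliefs of the form (2) that are consistent under marginalization. The free energy is

$$\mathcal F=\sum_r c_r\sum_{x_r}b_r(x_r)\big(\log b_r(x_r)-\theta_r(x_r)\big). \tag{3}$$

**Definition:** *Two RGs are "equivalent" if, for every choice of potentials, their fixed points give the same set of factor beliefs $(b_a)_{a\in\mathcal A}$.*

Two regions may share several variables without having to agree on their joint marginal. We keep track of this as follows.

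**Definition:** *A "cell" with scope $S\neq\varnothing$ is a connected component of $\{r:S\subseteq V_r\}$, labelled by $S$. The one containing $r$ is written $[S,r]$. The "weight" $\chi(\sigma)$ of a cell $\sigma$ is the sum of the counting numbers of its regions.*

The *faces* of $[S,r]$ are the cells $[S',r]$ with $\varnothing\ne S'\subseteq S$, and this orders the cells. Put $\bar r=[V_r,r]$, so that $r\in\sigma$ exactly when $\sigma\le\bar r$. The regions containing a factor $a$ lie in one cell $\sigma_a$ with scope $N_a$. The *cell complex* is the ordered set of cells, together with their scopes, their weights and the marked cells $\sigma_a$. A cell is *visible* if it is a face of some $\sigma_a$, and *hidden* otherwise. Cells with a single variable are always visible.

We use the correlation coordinates of [Sanchez et al., 1984]. Choose a positive product distribution $\pi$ and, for each $i$, an orthonormal basis of $L^2(\pi_i)$ that contains the constant 1. An *index* $e$ consists of a cell and one nonconstant basis function for each variable in its scope. Let $y_e$ be the product of these functions. We write $\chi_e$ for the weight of the cell, and $r\in e$ if the cell contains $r$. The consistent beliefs are exactly those of the form

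$$b_r=\pi_r\Big(1+\sum_{e\ni r}u_e\,y_e\Big), \tag{4}$$

and positivity confines $u$ to an open convex set.

Write $u=(v,h)$ for the visible and hidden coordinates. Knowing $v$ is the same as knowing the factor beliefs. Each variable and factor is counted once, so

$$\mathcal F=W(u)-\ell\cdot v+\text{const},\qquad W(u)=\sum_r c_r\,D(b_r\|\pi_r). \tag{5}$$

Here $D$ is relative entropy and $\ell\cdot v$ is the linear part of $\sum_aE_{b_a}\theta_a-\sum_iE_{b_i}\log\pi_i$. Every vector $\ell$ arises from some potentials.

The next lemma goes back to [Yedidia et al., 2005]. The proof by Möbius inversion, which tolerates copies and vanishing counting numbers, follows [Peltre, 2019] and [Sergeant-Perthuis, 2022].

**Lemma 1:** *In every RG, the fixed points are the stationary points of $\mathcal F$ on the positive consistent beliefs.*

**Proof:** Fix an index $e$ with cell $K$. For $r\in K$ put $f_r=E_\pi[(\log b_r-\theta_r)y_e]$. Then

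$$\partial\mathcal F/\partial u_e=\sum_{r\in K}c_rf_r. \tag{6}$$

There is a unique $g\in\mathbb R^K$ with $f_r=\sum_{s\in K,\,s\le r}g_s$, and by (1) the right side of (6) is $\sum_sg_s$.

View the numbers $E_\pi[y_e\log m_{qs}]$ as a flow on the edges of $K$. The $e$-component of (2) says that $f_r$ is the flow entering $\{s\in K:s\le r\}$. No edge leaves this set, so this holds for all $r$ exactly when each $g_s$ is the net inflow at $s$. Since $K$ is connected, such a flow exists if and only if $\sum_sg_s=0$. Different indices involve different coefficients of the messages, so the flows can be chosen independently. □

Thus only the order $\le$ matters, and we identify graphs with the same order. When a region is deleted, the order on the other regions is kept.

## 3 INVARIANT OPERATIONS

The first three operations below are those of [Welling, 2004], with one extra condition in Death. The fourth is a version of the Factor-Move of [Welling et al., 2005].

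**Split:** Let $r$ be outer, with $V_r=S\sqcup B_1\sqcup B_2$ and $B_1,B_2\ne\varnothing$. Replace $r$ by outer regions $r_1,r_2$ with variables $S\cup B_1$ and $S\cup B_2$, and a common child $r_0$ with variables $S$. Omit $r_0$ if $S=\varnothing$. We require that $A_r=A_{r_1}\cup A_{r_2}$, that $A_{r_0}=A_{r_1}\cap A_{r_2}$, and that every child of $r$ is contained in $r_1$ or $r_2$. Each new region is placed above those descendants of $r$ that it contains.

Such a Split exists whenever no factor or child of $r$ meets both $B_1$ and $B_2$: give each new region all the factors of $r$ that fit in it.

**Merge:** Delete $r$ if it has a copy $s<r$ such that all descendants of $r$ are $\le s$.

**Death:** Delete $r$ if $c_r=0$ *and its ancestors form a connected set*.

**Factor-Move:** Reassign a factor $a$ to another connected, upward closed set $U\subseteq\sigma_a$ with $c(U)=1$.

Two RGs are *related* if a sequence of these operations and their inverses leads from one to the other.

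**Proposition 1: Invariance**
*Merge, Death and Factor-Move preserve the cell complex. Split deletes the cells $[T,r]$ for which $T$ meets both $B_1$ and $B_2$. These are hidden and have weight 1, and the rest of the complex is preserved. Each operation induces a bijection of fixed points that preserves the free energy and the beliefs on all remaining cells.*

**Proof:** Factor-Move changes no cell. In a Merge, (1) remains true if $c_r$ is added to $c_s$. Moreover, $r$ and $s$ lie in the same cells, and every region comparable to $r$ is comparable to $s$. In a Death no other counting number changes, and a path through $r$ can be rerouted through its ancestors. So these three operations preserve the complex.

The complex determines the coordinates (4). It also determines (5), because the sums $\sum_{\bar r=\sigma}c_r$ follow from $\chi$ by Möbius inversion. Lemma 1 now gives the claim about fixed points.

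In a Split, the regions $r_1,r_2,r_0$ have counting numbers $1,1,-1$. Each descendant of $r$ lies below $r_1$ only, below $r_2$ only, or below all three, so it keeps its counting number.

Let $\varnothing\ne T\subseteq V_r$. If $T$ misses $B_1$ or $B_2$, the new regions containing $T$ form a connected set with total 1. Every descendant of $r$ containing $T$ lies below one of them. Hence $[T,r]$ survives with its weight. The same argument applies to the regions containing a factor. If $T$ meets both sides, then $[T,r]$ consists of $r$ alone. No factor of $r$ covers $T$, so this cell is hidden.

Finally, fix the remaining coordinates and vary the deleted ones. Only $b_r$ changes, and it ranges over the positive distributions with marginals $b_{r_1}$ and $b_{r_2}$. On this set $\mathcal F$ is a constant minus the entropy of $b_r$. Its only stationary point is $b_r=b_{r_1}b_{r_2}/b_{r_0}$, where $\mathcal F$ equals the free energy of the split graph. By the chain rule, the stationary points of the two graphs correspond. □

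It was observed in [Welling et al., 2005] that dropping a region with several parents can remove a constraint. The next example shows that unrestricted Death fails even under the hypotheses of the corollary in [Welling, 2004].

**Example:** Take variables $x_i=\pm1$ and three outer regions: $12345$ with factors on $1234$ and $125$, and $12346$ and $127$ with one full factor each. The first two have common children $123$ and $124$, which have a common child $12$. The regions $12$ and $127$ have children $1$ and $2$. There are no copies and all counting numbers are $\pm1$.

Split $12345$ into $1234$ and $125$, and merge the two copies of $12$. Now $c_{12}=0$, but the ancestors of $12$ are disconnected. Delete it anyway. Again there are no copies and all counting numbers are $\pm1$.

For constant potentials, take beliefs proportional to $e^{Jx_1x_2}$ on $1234$, $12346$, $123$ and $124$, and uniform beliefs elsewhere. By (6) with uniform $\pi$, this is a fixed point for every $J$, since $1+1-1-1=0$. For $J\ne0$ the factors $1234$ and $125$ disagree about $(x_1,x_2)$, which is impossible in the original graph.

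The first part of Proposition 1 has a converse for all RGs. Its proof adapts the mapping cylinder of [Barmak and Minian, 2008], with extra regions that correct the counting numbers.

**Proposition 2: Normal Form**
*Two RGs with isomorphic cell complexes are related without any use of Split.*

**Proof:** We may ignore the factors. Given a Merge or Death between factor-free graphs, choose for each $a$ a region $s\in\sigma_a$ other than the deleted one, and assign $a$ to ${\uparrow}s$ in both graphs. The step is then legal with factors, and successive assignments differ by Factor-Moves.

We first derive an *exchange* step. Let $z$ be a childless region with ancestor set $U$. Let $U'\supseteq U$ be an upward closed set of regions containing $V_z$, with $z\notin U'$. Suppose that $c(U')=c(U)$ and that $U'\cup\{z\}$ is connected. Insert a copy $z'$ of $z$ below $U'\cup\{z\}$. Its counting number is $1-c(U')-c_z=0$, so this is an inverse Death. Now merge $z$ into $z'$. We have replaced the ancestor set $U$ by $U'$, and the step is reversible.

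For each integer $k$, let $L_k$ be the layered order in which every element lies above all elements of lower layers. From the top, the layers have sizes $(2,2,k)$ if $k>0$ and $(2,2-k)$ if $k\le0$. It is connected and has total counting number $k$.

Call the given regions *old*. We process the cells in order of decreasing scope size. For each $\sigma$ we add regions $z_\sigma,w_\sigma$ and a set of regions $L_\sigma$, all with the scope of $\sigma$ as their variables. Let $U_\sigma$ consist of the old regions in $\sigma$, together with $z_\tau$ and $L_\tau$ for all $\tau>\sigma$. This set is connected and upward closed. Put $k_\sigma=2-c(U_\sigma)$ and pick an old region $r\in\sigma$.

1. Insert $z_\sigma$ below ${\uparrow}r$, by an inverse Death.
2. Insert $w_\sigma$ above $z_\sigma$. Then insert a copy $L_\sigma$ of $L_{k_\sigma}$ above $w_\sigma$, from the top down. These are inverse Merges.
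3. Let $t$ be a top element of $L_\sigma$. Change the ancestor set of $z_\sigma$ from ${\uparrow}r\cup{\uparrow}w_\sigma$ to ${\uparrow}r\cup\{t\}$, and then to $U_\sigma\cup L_\sigma$. All three sets have total 2, so these are a reversed exchange and an exchange.

When all cells are done, delete the old regions from the bottom up. At its turn, an old region $r$ has the copy $z_{\bar r}$ as its greatest descendant, so each deletion is a Merge.

What remains is determined by the ordered cells, their scopes and the integers $k_\sigma$. In it, the cell $\sigma$ consists of ${\uparrow}z_\sigma$ and the $w_\tau$ with $\tau\ge\sigma$. Weights have been preserved, so

$$\chi(\sigma)=1+\sum_{\tau\ge\sigma}(1-k_\tau).$$

Thus $\chi$ determines $k$, and the final graph depends only on the cell complex. □

## 4 PRIME PIECES

To prove a converse we must recover the structure of an RG from its factor beliefs. We do this by expanding around $\pi$. Related expansions of the entropy appear in [Sessak and Monasson, 2009], and sums over trees in [Schlank et al., 2015]. What we add is the extraction of the leading term for strongly biased variables.

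The series $(1+f)\log(1+f)=f+\sum_{k\ge2}(-1)^kf^k/(k(k-1))$ gives

$$W=\frac12\sum_e\chi_eu_e^2+\sum_{k\ge3}\frac1{k!}\sum_{e_1,\dots,e_k}W_{e_1\dots e_k}u_{e_1}\cdots u_{e_k}, \tag{7}$$

$$W_{e_1\dots e_k}=(-1)^k(k-2)!\;E_\pi[y_{e_1}\cdots y_{e_k}]\;c(\{r:r\in e_j\text{ for all }j\}). \tag{8}$$

Call an RG *nondegenerate* if its hidden cells have nonzero weight. Then $\partial W/\partial h=0$ has a unique analytic solution $h(v)$ near $0$, and we put $\overline W(v)=W(v,h(v))$. By Lemma 1, the fixed points near $u=0$ are the points $(v,h(v))$ with

$$\nabla\overline W(v)=\ell. \tag{9}$$

Two RGs have *the same visible cells* if the same faces of the $\sigma_a$ coincide in both.

**Definition:** *Two nondegenerate RGs are "locally equivalent" if they have the same visible cells and, for every $\pi$, the same function $\overline W$ near $0$.*

By (9), this says that their fixed points near independence give the same factor beliefs. The proof of Proposition 1 shows that the operations and their inverses preserve nondegeneracy and $\overline W$.

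Now give one state $0$ of each variable the probability $\pi_i(0)=p$. Include in the basis the function $y_i=(1[x_i=0]-p)/\sqrt{p(1-p)}$. It satisfies

$$y_i^2=1+\kappa y_i,\qquad \kappa=\frac{1-2p}{\sqrt{p(1-p)}}, \tag{10}$$

and $\kappa$ takes every real value as $p$ varies. Put $y_S=\prod_{i\in S}y_i$.

Let $\sigma_1,\dots,\sigma_m$, with $m\ge3$, be visible cells with distinct scopes $S_1,\dots,S_m$. Suppose each variable $i$ in their union lies in $d_i\ge2$ of the scopes, and put $d=\sum_i(d_i-2)$. Let $v_j$ be the coordinate of $y_{S_j}$ on $\sigma_j$.

A *tree* will have leaves $1,\dots,m$, and its other vertices, called *nodes*, have degree at least three. An edge $f$ divides the leaves into sets $J$ and $J^c$, and we put

$$S_f=\Big(\bigcup_{j\in J}S_j\Big)\cap\Big(\bigcup_{j\in J^c}S_j\Big).$$

A *tight tree* is a tree in which the edge at leaf $j$ is labelled by $\sigma_j$, and every other edge $f$ by a hidden cell $\sigma_f$ with scope $S_f$. For a node $t$, let $k_t$ be its degree and let $R_t$ be the set of regions that belong to all the cells at $t$.

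**Lemma 2:** *In a nondegenerate RG, the coefficient of $v_1\cdots v_m$ in $\overline W$ is a polynomial in $\kappa$ of degree at most $d$. Its coefficient of $\kappa^d$ is*

$$\gamma=\sum_{\text{tight trees}}\ \prod_{\text{nodes }t}(-1)^{k_t}(k_t-2)!\,c(R_t)\prod_{\text{inner edges }f}\frac{-1}{\chi(\sigma_f)}. \tag{11}$$

*If $\gamma\ne0$, the union of the complete graphs on $S_1,\dots,S_m$ has a tree decomposition in which every bag is contained in a region.*

**Proof:** By (7), the function $h(v)$ solves

$$h_e=-\frac1{\chi_e}\sum_{k\ge2}\frac1{k!}\sum_{e_1,\dots,e_k}W_{ee_1\dots e_k}u_{e_1}\cdots u_{e_k},$$

so it has no terms of degree below two. The coefficient of $\prod_{j\in J}v_j$ in $h_e$ is a sum over partitions of $J$ into $k\ge2$ blocks, whose orderings cancel the factor $1/k!$. A block $\{j\}$ is supplied by $v_j$, and a larger block by a hidden coordinate.

Iterate this, and insert the result in $\partial\overline W/\partial v_m=(\partial W/\partial v_m)(v,h(v))$. The coefficient of $v_1\cdots v_m$ becomes a sum over trees with hidden indices on the inner edges. Each node contributes (8) and each inner edge contributes $-1/\chi_e$.

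Root the tree at leaf $m$. By (10), the span of the functions $y_S$ is closed under multiplication. So if all edges below a node carry such functions, the node vanishes unless the edge above it does too. By induction we may assume that every edge carries some $y_S$.

Let $T_i$ be the forest of edges whose scope contains $i$. The expectation at a node is the product over $i$ of the moments $\mu_k=E_\pi y_i^k$, where $k$ is the degree of the node in $T_i$. We have $\mu_0=1$, $\mu_1=0$ and $\mu_k=\kappa\mu_{k-1}+\mu_{k-2}$. Hence, for $k\ge2$, the moment $\mu_k$ is a monic polynomial of degree $k-2$.

Since $\mu_1=0$, in a nonzero term all leaves of $T_i$ are leaves of the whole tree. In particular, $T_i$ is empty if $i$ lies in no $S_j$. In a tree with $l$ leaves, the sum of $\deg-2$ over the other vertices is $l-2$. So if $T_i$ has $q\ge1$ components, the variable $i$ contributes a monic polynomial of degree $d_i-2q$.

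The total degree is therefore at most $d$, with equality exactly when each nonempty $T_i$ is connected. This means that $T_i$ is the subtree spanned by the leaves $j$ with $i\in S_j$. Equivalently, each edge $f$ has scope $S_f$. This proves (11).

If $\gamma\neq0$, some tight tree has $R_t\neq\varnothing$ at every node. Take as the bag of $t$ the union of the scopes at $t$. It is contained in every region of $R_t$. Each $S_j$ lies in a bag, and the nodes whose bags contain $i$ are connected. □

A *patch* $P$ is a nonempty set of visible cells with distinct scopes that is closed under taking faces. We call these scopes the *faces* of $P$ and write $V_P$ for their union. The graph of $P$ joins variables that share a face. We call $P$ a *simplex* if $V_P$ is a face. For small $v$, put

$$D_P(v)=\min\{D(b\|\pi):\ b\text{ a distribution on }V_P,\ E_by_e=v_e\text{ for all indices }e\text{ of }P\}.$$

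This is $\overline W$ for the RG with a single region whose factors are the faces of $P$.

**Definition:** *A patch $P$ is "prime" if there is no partition $V_P=S\sqcup B_1\sqcup B_2$ such that $S$ is a face or empty, $B_1$ and $B_2$ are nonempty, and no face meets both $B_1$ and $B_2$.*

Simplices and loops are prime. The notion is familiar from decompositions of graphs and log-linear models [Tarjan, 1985], [Leimer, 1993], [Lauritzen, 1996]. It plays the role of weak irreducibility in [Welling, 2004], except that any subset of an existing child or factor may serve as a separator.

**Lemma 3:** *Let $P$ be prime and not a simplex. Then Lemma 2 applies to its maximal cells, and for $D_P$ it gives $\gamma=-1$.*

**Proof:** Let $S_1,\dots,S_m$ be the maximal faces. If a variable $i$ lay only in $S_j$, then $S_j\setminus\{i\}$ would separate $i$ from $V_P\setminus S_j\ne\varnothing$. So all $d_i\ge2$, which also forces $m\ge3$.

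Let $f$ be an inner edge of a tree, so that $|J|,|J^c|\ge2$. Suppose $S_f$ were a face or empty. It cannot contain two maximal faces, so both $\bigcup_JS_j\setminus S_f$ and $\bigcup_{J^c}S_j\setminus S_f$ are nonempty. No face meets both, which contradicts primality.

Hence in the one-region RG every tree has exactly one tight labelling, and all $\chi(\sigma_f)$ and $c(R_t)$ equal 1. Root the trees at leaf $m$. There is one more node than there are inner edges. So $-\gamma$ is the total weight of the rooted trees on $m-1$ leaves, where a node with $j$ children has weight $(-1)^j(j-1)!$. The exponential generating function $g(z)$ of these totals satisfies

$$g=z+\sum_{j\ge2}\frac{(-1)^j}{j}g^j=z+g-\log(1+g).$$

Thus $g=e^z-1$, and every total is 1. □

**Proposition 3: Independence of Primes**
*Let $\Phi=\sum_Pn(P)D_P$ be a linear combination over prime patches, and let $Q$ be maximal under inclusion among the patches with $n(Q)\ne0$. If $Q$ is not a simplex, the coefficient $\gamma$ of $\Phi$ at the maximal cells of $Q$ is $-n(Q)$. In every case, $\Phi$ does not vanish identically near $0$ for all $\pi$.*

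**Proof:** Every other patch $P$ with $n(P)\ne0$ misses a maximal cell of $Q$, and $D_P$ does not depend on the coordinates of that cell. If $Q$ is not a simplex, only $D_Q$ contributes to $v_1\cdots v_m$, and Lemma 3 applies. If $Q$ is a simplex and $e$ is an index of its top cell, the coefficient of $v_e^2$ in $\Phi$ is $n(Q)/2$. □

## 5 COMPLETENESS OF THE OPERATIONS

**Definition:** *An RG is "anchored" if $\bar s$ is visible for every inner region $s$.*

This holds, for instance, if each inner region is a single variable or carries a factor on all of its variables. It covers the Bethe approximation, the plaquette approximation on a planar grid, and the graphs obtained by adding loops in the region pursuit algorithm of [Welling, 2004]. The outer regions are unrestricted.

In an anchored RG a hidden cell contains no inner region. It therefore consists of one outer region and has weight 1. So the RG is nondegenerate, and $W$ is strictly convex in $h$ for fixed $v$.

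Let $P_r$ be the patch of all visible cells containing $r$. It is a simplex if $r$ is inner. The factors and children of $r$ are faces of $P_r$. Minimizing over $h$, one outer region at a time, gives $\overline W=\sum_rc_rD_{P_r}$.

If $P_r$ is not prime, then $r$ is outer and can be split along a partition that witnesses this. The result is anchored, because $S$ is a face or empty. Repeating this leads to a *prime form*, in which every $P_r$ is prime. In a prime form we have

$$\overline W=\sum_Pn(P)D_P,\qquad n(P)=\sum_{r:\,P_r=P}c_r. \tag{12}$$

We call the $n(P)$ the *prime counting numbers*.

**Lemma 4:** *If $G$ is anchored and $G'$ is nondegenerate and equivalent to $G$, then they are locally equivalent.*

**Proof:** Suppose that the faces of $\sigma_a$ and $\sigma_{a'}$ with scope $S$ are distinct in one graph and equal in the other. In the first, choose a small $v$ that gives them different coordinates. By (9), this $v$ comes from a fixed point for some potentials. There $b_a$ and $b_{a'}$ disagree on $S$, which is impossible in the other graph. So the visible cells are the same.

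Now fix $\pi$ and a small $v$, and choose potentials with $\ell=\nabla\overline W{}'(v)$. Then $G'$ has a fixed point with visible part $v$, so $G$ has one too. Strict convexity in $h$ forces it to be $(v,h(v))$. Hence $\nabla\overline W(v)=\ell=\nabla\overline W{}'(v)$. Both functions vanish at $0$, so they agree. □

**Theorem 1: Completeness**
*For anchored RGs $G$ and $G'$, the following are equivalent.*

*(a) They are equivalent.*

*(b) They are locally equivalent.*

*(c) They have the same visible cells and the same prime counting numbers.*

*(d) They are related by Split, Merge, Death, Factor-Move and their inverses.*

*In particular, the prime counting numbers do not depend on the choice of Splits.*

**Proof:** Proposition 1 gives (d)⇒(a), and Lemma 4 gives (a)⇒(b).

Assume (b), and take any prime forms of the two graphs. By (12), $\sum_P(n(P)-n'(P))D_P$ vanishes near $0$ for every $\pi$. Proposition 3 gives $n=n'$, which is (c).

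Assume (c). We reconstruct the cell complex of a prime form from its visible cells and $n$. A visible cell $\sigma$ has weight $\sum_{P\ni\sigma}n(P)$. If $P$ is not a simplex, all regions with patch $P$ are outer, so there are exactly $n(P)$ of them. Each contributes one hidden cell of weight 1 for every nonempty subset of $V_P$ that is not a face. The faces of these cells are cells of $P$ or hidden cells of the same region. There are no other hidden cells.

The two prime forms thus have isomorphic cell complexes, and Proposition 2 gives (d). □

**Example:** In a pairwise model, build an RG from the nodes, the edges and a set of chordless loops. The prime patches with $n(P)\neq0$ that are not simplices are exactly these loops. So two different sets of loops never give equivalent algorithms.

A message that reaches an inner region from outside acts like an extra factor. If we allow such factors, the theorem applies to all RGs.

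**Corollary: Arbitrary Region Graphs**
*For any RGs $G$ and $G'$, the following are equivalent.*

*(i) Factors can be added to the model, and assigned to existing regions of both graphs, so that the graphs become anchored and equivalent.*

*(ii) By Splits alone, $G$ and $G'$ can be reduced to two graphs that are related without Split.*

**Proof:** Under (i), the prime forms have isomorphic cell complexes. Erasing the added factors keeps the Splits legal and the complexes isomorphic, so Proposition 2 gives (ii).

Under (ii), the two reduced graphs have a common cell complex. For each of its cells, add a factor with that scope. Assign it to one outer region of the corresponding cell of $G$, and do the same in $G'$. Since this cell survives every Split, the new factor never meets both sides of a Split of its region, and it can be passed to one half. By Propositions 1 and 2 the enlarged graphs are equivalent. A Split never deletes the cell $\bar s$ of an inner region $s$, so both are anchored. □

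**Example:** Anchoring cannot simply be dropped from Theorem 1. Take two variables with unary factors only. Place two outer copies of $12$ above three inner copies, and place these above the regions $1$ and $2$. Then

$$W=-D(b_{12}\|\pi)+2D(b_1\|\pi_1)+2D(b_2\|\pi_2).$$

Stationarity in $h$ forces $b_{12}=b_1b_2$, so this RG is equivalent to the one with regions $1$ and $2$ alone. But it has a hidden cell of weight $-1$, which no operation can remove.

### 5.1 KIKUCHI APPROXIMATIONS

Lemma 2 also handles a class of RGs whose inner regions need not be tied to factors. A *Kikuchi RG* is given by a family of clusters such that every factor scope lies in a cluster [Kikuchi, 1951]. Its regions are the nonempty intersections of clusters, ordered by inclusion, and each contains all factors that fit in it. Every nonempty subset of a cluster is the scope of exactly one cell. This cell has the form ${\uparrow}s$, so its weight is 1.

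**Theorem 2: Clique Overlaps**
*Consider Kikuchi RGs in which any two clusters intersect in a clique of $M$. Two such RGs are locally equivalent if and only if they are related. If the model is fully connected, this applies to all Kikuchi RGs.*

**Proof:** We already know that related graphs are locally equivalent. For the converse, split each outer region $r$ along separating cliques of the induced graph $M[V_r]$, including the empty clique, until none remain. This is legal because all factors and inner regions are cliques of $M$ at every stage.

The resulting complexes $X$ and $X'$ still have at most one cell per scope, and all weights are 1. We regard them as families of sets. By Proposition 2, it suffices to show that $X=X'$. Any two outer regions still intersect in a clique, because a cell containing both also contains an inner region.

Let $C$ be the variable set of an outer region of the first split graph, and suppose that $C\notin X'$. Then $C$ lies in no factor scope. The visible subsets of $C$ form a patch $P$ with graph $M[C]$, so $P$ is prime and not a simplex.

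Apply Lemma 2 to the maximal cells of $P$. In $X$, every nonempty subset of $C$ is a cell of weight 1. Each $R_t$ is the cell whose scope is the bag of $t$, so $c(R_t)=1$. Hence (11) is the same sum as for $D_P$, and $\gamma=-1$.

By local equivalence, $\gamma=-1$ in $X'$ too. So $M[C]$ has a tree decomposition with every bag inside an outer region of the second split graph. Choose one with the fewest nodes. Adjacent bags then lie in no common outer region, since otherwise they could be united. Therefore neither contains the other, and their intersection is a clique that separates $M[C]$. No such clique exists, so there is only one bag and $C\in X'$, a contradiction.

Thus $X\subseteq X'$, and equality follows by symmetry. □

## 6 COMPLEXITY ISSUES

Following [Welling, 2004], the *region-width* of $r$ is the tree-width of the graph on $V_r$ in which the factors and children of $r$ are cliques. It controls the exponent in the cost of computing messages. Let $\omega(G)$ be the largest region-width in $G$, and let $\operatorname{tw}(P)$ be the tree-width of the graph of a patch $P$.

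One might hope to reproduce the fixed points of $G$ more cheaply with many small regions and well chosen counting numbers. The next theorem shows that the prime form is already optimal. The competing graph need not be anchored or related to $G$, and it may have any number of regions.

**Theorem 3: Optimal Width**
*Let $G^*$ be a prime form of an anchored RG $G$. Let $G'$ be any nondegenerate RG that is equivalent, or locally equivalent, to $G$. Then*

$$\omega(G')\ \ge\ \max_{r\in G^*}\operatorname{tw}(P_r)\ =\ \omega(G^*).$$

**Proof:** By Lemma 4 we may assume local equivalence. Put $\omega=\omega(G')$. The factors and inner regions of $G'$ have at most $\omega+1$ variables.

Suppose an outer region has more. Take a tree decomposition of its graph, of width at most $\omega$, in which no bag is contained in a neighbouring bag. Split the region along the intersection of two adjacent bags. This is legal because every factor and child lies in a bag. The two halves are smaller and have region-width at most $\omega$. Repeating this, we may assume that every region of $G'$ has at most $\omega+1$ variables.

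Let $r\in G^*$. If $P_r$ is contained in a simplex patch, its variables lie in a factor scope, so $\operatorname{tw}(P_r)\le\omega$. Otherwise $n(P_r)>0$. Choose $Q\supseteq P_r$ maximal with $n(Q)\ne0$. It is not a simplex.

By (12) and Proposition 3, the common function $\overline W$ has $\gamma=-n(Q)\ne0$ at the maximal cells of $Q$. Lemma 2, applied to $G'$, gives a tree decomposition of the graph of $Q$ with bags of size at most $\omega+1$. Hence $\operatorname{tw}(P_r)\le\operatorname{tw}(Q)\le\omega$, which proves the inequality.

The factors and children of $r$ are faces of $P_r$, so $\omega(G^*)\le\max_r\operatorname{tw}(P_r)$. Taking $G'=G^*$ gives equality. □

**Corollary: Exact Inference**
*If the fixed points of a nondegenerate RG $G'$ give the exact factor marginals for all potentials, then $\omega(G')\ge\operatorname{tw}(M)$.*

**Proof:** Let $G$ be the RG with a single region. It is anchored and exact, and it has one cell per scope. The proof of Lemma 4 then uses only that the factor beliefs of $G'$ also occur in $G$, so the two are locally equivalent. Each Split towards a prime form of $G$ cuts a graph along a clique, which preserves the largest tree-width of the pieces. So $\max_r\operatorname{tw}(P_r)=\operatorname{tw}(M)$, and Theorem 3 applies. □

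This special case is close to a result of [Pakzad and Anantharam, 2005], that a Kikuchi approximation is generically exact only if its minimal graph has no cycles. Theorem 3 gives the corresponding optimum for approximations that are not exact.

### 6.1 AN EQUIVALENCE TEST

Theorem 1 turns a statement about all potentials into a finite computation on anchored RGs.

| Equivalence Test |
| --- |
| 1  Compute the visible cells of both RGs. If they differ, answer "no". |
| 2  While some outer region $r$ has a patch $P_r$ that is not prime, split $r$ along a face or the empty set. |
| 3  Answer "yes" if and only if the prime counting numbers agree. |

There are at most $\sum_a2^{|N_a|}$ visible cells, and each is found by a connectivity test. A Split is found by trying all faces of $P_r$. For each outer region, count the pairs of its variables that share no face. Every Split lowers the total count, because pairs across $B_1$ and $B_2$ disappear and pairs inside $S$ are not counted. So there are at most $|\mathcal V|^2$ Splits for each original outer region. The test therefore runs in time polynomial in the size of the RGs and the potential tables.

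## 7 DISCUSSION

Split, Merge and Death were introduced as a way to recognize redundant choices of regions. We have shown that for anchored RGs, once Death is suitably restricted and factors may be reassigned, they recognize all of them. This supports the use of irreducible building blocks in region pursuit: different prime counting numbers give different approximations, and no nondegenerate rearrangement achieves a smaller width than the prime form.

Our results concern positive potentials and positive fixed points. They say nothing about convergence, which may differ between equivalent graphs.

One question remains open. When inner regions are neither tied to factors nor cliques, as with overlapping cubes in a three-dimensional lattice, our converse needs added factors. The last example of Section 5 shows that hidden weights other than 1 would require new operations. We do not know whether the present operations suffice for all Kikuchi RGs. Formula (11) supplies computable obstructions to local equivalence in that case too.

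## References

[Barmak and Minian, 2008] Barmak, J. and Minian, E. (2008). Simple homotopy types and finite spaces. *Advances in Mathematics*, 218:87–104.

[Gelfand and Welling, 2012] Gelfand, A. and Welling, M. (2012). Generalized belief propagation on tree robust structured region graphs. In *Uncertainty in Artificial Intelligence*. arXiv:1210.4857.

[Kikuchi, 1951] Kikuchi, R. (1951). A theory of cooperative phenomena. *Physical Review*, 81:988–1003.

[Lauritzen, 1996] Lauritzen, S. (1996). *Graphical Models*. Oxford University Press.

[Leimer, 1993] Leimer, H.-G. (1993). Optimal decomposition by clique separators. *Discrete Mathematics*, 113:99–123.

[Pakzad and Anantharam, 2005] Pakzad, P. and Anantharam, V. (2005). Estimation and marginalization using the Kikuchi approximation methods. *Neural Computation*, 17:1836–1873.

[Peltre, 2019] Peltre, O. (2019). A homological approach to belief propagation and Bethe approximations. arXiv:1903.06088.

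[Sanchez et al., 1984] Sanchez, J., Ducastelle, F., and Gratias, D. (1984). Generalized cluster description of multicomponent systems. *Physica A*, 128:334–350.

[Schlank et al., 2015] Schlank, T., Tessler, R., and Netser Zernik, A. (2015). Exact maximum-entropy estimation with Feynman diagrams. arXiv:1512.00752.

[Sergeant-Perthuis, 2022] Sergeant-Perthuis, G. (2022). Regionalized optimization. arXiv:2201.11876.

[Sergeant-Perthuis and Boitel, 2025] Sergeant-Perthuis, G. and Boitel, L. (2025). Minima and critical points of the Bethe free energy are invariant under deformation retractions of factor graphs. arXiv:2510.05380.

[Sessak and Monasson, 2009] Sessak, V. and Monasson, R. (2009). Small-correlation expansions for the inverse Ising problem. *Journal of Physics A*, 42:055001.

[Tarjan, 1985] Tarjan, R. (1985). Decomposition by clique separators. *Discrete Mathematics*, 55:221–232.

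[Welling, 2004] Welling, M. (2004). On the choice of regions for generalized belief propagation. In *Uncertainty in Artificial Intelligence*. arXiv:1207.4158.

[Welling et al., 2005] Welling, M., Minka, T., and Teh, Y. (2005). Structured region graphs: morphing EP into GBP. In *Uncertainty in Artificial Intelligence*. arXiv:1207.1426.

[Yedidia et al., 2005] Yedidia, J., Freeman, W., and Weiss, Y. (2005). Constructing free-energy approximations and generalized belief propagation algorithms. *IEEE Transactions on Information Theory*, 51:2282–2312.
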